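# An Integral Test for Planning at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls are needed to estimate, to accuracy $\varepsilon$, the optimal value at one state of a discounted Markov decision process with an arbitrary state space. Evaluating a fixed policy takes order $\varepsilon^{-2}$ calls. For the optimal value, this rate was known up to logarithms when the action gap at the next state is below $t$ with probability $O(t^p)$ for some $p>2$. We determine exactly which conditions of this kind give the rate. Over the models whose gaps stochastically dominate a random variable $D$, the minimax cost is $\Theta(\varepsilon^{-2}\log(1/\delta))$ if and only if $\mathbb E\sqrt{\log(1/D)}<\infty$. In particular, every $p>0$ suffices, at every discount factor. The upper bound is attained by a multilevel form of policy iteration that does not know $D$ and is correct on every model.

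## 1. Introduction

We consider an agent who plans with a simulator of a discounted Markov decision process (MDP). The agent has finitely many actions, but the state space may be so large that no state is ever drawn twice. The task is to estimate the optimal value of the current state to accuracy $\varepsilon$. With a single action, this is ordinary Monte Carlo integration and costs order $\varepsilon^{-2}$ calls. With several actions, expectations and maxima are nested to unbounded depth. We ask when the rate $\varepsilon^{-2}$ survives this nesting.

Some assumption is needed. Kearns et al. (2002) gave a planner with quasi-polynomial cost, together with a lower bound whose exponent in $1/\varepsilon$ diverges as the discount factor tends to one. Beck et al. (2023) obtained polynomial cost, with an exponent that depends on the discount factor. One way forward is to smooth the maximum by regularization (Grill et al. 2019, Meunier et al. 2025, Dam 2026), which changes the quantity being estimated. Two recent preprints study the one-state problem on a hypercube and under noisy dynamics (arXiv:2612.24076, arXiv:2612.32437).

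We keep the exact maximum and impose a margin condition, which limits how often the two best actions are nearly tied (see Farahmand 2011). The closest result concerns the TrailBlazer planner of Grill et al. (2016, Theorem 3 and Lemma 1). It is correct on every MDP. Its expected cost is $O(\varepsilon^{-2}\log^3(1/(\varepsilon\delta)))$ if, at near-optimal nodes, the next gap is below $t$ with probability $O(t^p)$ for some $p>2$. This leaves out the typical continuous model, in which the best action changes across a boundary and $p=1$. Under margins of the latter type, the rate $\varepsilon^{-2}$ is known for one layer of maximization (Giles and Goda 2019) and for optimal stopping with a fixed horizon (Zhou et al. 2023). Those arguments lose a factor at each layer, whereas the depth of a discounted problem grows as $\varepsilon\to0$.

Our contribution has two parts. First, we give a planner that is correct on every MDP and costs $O(\varepsilon^{-2}\log(1/\delta))$ under a very weak margin: a probability of order $\log^{-\beta}(1/t)$ with $\beta>1/2$ is enough. Second, we show that our condition is necessary, even for planners that know the margin. Together, the two results give an integral test for the Monte Carlo rate.

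The planner is built on policy iteration, which repeatedly linearizes the Bellman equation (Puterman and Brumelle 1979). We treat its successive increments as the levels of a multilevel estimator (Giles 2008). Several ingredients have precedents. Belomestny et al. (2015) apply multilevel sampling to policy improvement in optimal stopping. Dickmann and Schweizer (2016) compare two stopping rules by simulating further only where they disagree. Broadie et al. (2011) and Giles and Haji-Ali (2019) end inner simulations early when a decision is clear. Zhu et al. (2019) allocate a sampling budget in tabular MDPs using estimated variances of the linearized Bellman equation. The additional point in our analysis is that a state can be made to contribute variance at only a bounded number of levels, although it contributes cost at many. Our lower bound controls the information gained per flip of an adaptively sampled coin, an approach used by Lee and Valiant (2021) for mixtures of coins. Here it has to be carried out at many scales at once.

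Section 2 defines the problem and Section 3 states the main results. Section 4 describes the planner, and Section 5 discusses limitations. The proofs are in the appendices.

### 1.1. Notations

The letters $c,C$ denote positive constants that depend only on the number of actions and the discount factor, and $C_m$ may also depend on the margin function $m$. Their values may change from line to line. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable, $\|q\|_\infty$ for the maximum norm of a vector, and $\nu(f)=\int f\,d\nu$. Logarithms are natural unless a base is shown.

## 2. Problem Setup

An MDP has a measurable state space, actions $\{1,\dots,K\}$ with $K\ge2$, a transition kernel $P$, random rewards in $[0,1]$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A simulator call at $(s,a)$ returns a fresh draw of the reward and the next state. The *cost* of a procedure is its expected number of calls.

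Let $V^\pi,Q^\pi$ be the discounted value functions of a stationary randomized policy $\pi$, and let $V^*,Q^*$ be the optimal ones. All take values in $[0,H]$. Let $a^*(s)$ be the smallest optimal action, and define
$$g(s,a)=V^*(s)-Q^*(s,a),\qquad \Delta(s)=\min_{a\ne a^*(s)}g(s,a).$$
Thus $\Delta(s)$ is the action gap, and it is zero at a tie.

A *margin function* $m$ is the distribution function of a random variable $D\in[0,1/8]$. The cutoff $1/8$ only means that larger gaps are unconstrained.

**Assumption 1.** For every $(s,a)$ and $t\ge0$, the next state $S'\sim P(\cdot|s,a)$ satisfies $\mathbb P(\Delta(S')\le t)\le m(t)$.

Let $\mathcal M(m)$ be the class of MDPs, on any state space, that satisfy Assumption 1. The choice $D=0$ gives all MDPs. By stochastic dominance, Assumption 1 implies
$$\mathbb E f(\Delta(S'))\le \mathbb E f(D)\quad\text{for every nonincreasing } f\ge0. \tag{1}$$

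A planner is *$(\varepsilon,\delta)$-correct* on an MDP if, for each given state $s_0$, it stops almost surely and its output is within $\varepsilon$ of $V^*(s_0)$ with probability at least $1-\delta$. Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$. Let $N_m(\varepsilon,\delta)$ be the minimax cost over $\mathcal M(m)$ among planners that are correct on $\mathcal M(m)$. These planners may know $m$ and may query any state.

## 3. Characterizing the Monte Carlo Rate

Our results are governed by the condition
$$\mathbb E\sqrt{\log(1/D)}<\infty,\qquad\text{or equivalently}\qquad \int_0^{1/8}\frac{m(t)}{t\sqrt{\log(1/t)}}\,dt<\infty. \tag{2}$$

### 3.1. Planning under a Weak Margin

**Theorem 1.** *The planner of Section 4 with $\ell_k=\lceil\log(k+2)\rceil$ takes only $K,\gamma,\varepsilon,\delta$ as parameters and is $(\varepsilon,\delta)$-correct on every MDP. If (2) holds, its cost on every MDP in $\mathcal M(m)$ is at most*
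$$C_m\,\varepsilon^{-2}\log(1/\delta).$$

The planner queries only states that it has already encountered. It estimates all of $Q^*(s_0,\cdot)$ to accuracy $\varepsilon$, so it also yields a near-optimal action.

Condition (2) holds whenever $m(t)=O(t^p)$ for some $p>0$. For example, suppose each state includes fresh, independent, observed shocks with bounded densities, one added to the reward of each action, which do not affect the transitions. Then Assumption 1 holds with $m(t)=O(t)$, whatever the dynamics.

### 3.2. Necessity of the Integral Condition

Define $\Phi_m(\varepsilon)=\mathbb E\sqrt{\log(1/\max\{D,\varepsilon\})}$.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $\gamma$, such that for every margin function $m$ and every $\varepsilon\le\varepsilon_0$,*
$$N_m(\varepsilon,\delta)\ge c\,\varepsilon^{-2}\max\{\log(1/\delta),\ \Phi_m(\varepsilon)^2\}.$$

By monotone convergence, $\Phi_m(\varepsilon)\to\infty$ as $\varepsilon\to0$ exactly when (2) fails. This gives the following characterization.

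**Corollary 1.** *Fix any $K\ge2$ and $\gamma\in(0,1)$. If (2) holds, then $N_m(\varepsilon,\delta)=\Theta(\varepsilon^{-2}\log(1/\delta))$ for $\varepsilon\le\varepsilon_0$. Otherwise, $\varepsilon^2N_m(\varepsilon,\delta)\to\infty$ as $\varepsilon\to0$, for every $\delta$.*

For instance, let $m(t)$ be of order $\log^{-\beta}(1/t)$. The Monte Carlo rate is attainable if and only if $\beta>1/2$. At $\beta=1/2$, a factor of order at least $(\log\log(1/\varepsilon))^2$ is lost. For $\beta<1/2$, the loss is of order at least $\log^{1-2\beta}(1/\varepsilon)$.

### 3.3. Margins That Fail the Test

If $m$ vanishes at zero, however slowly, the exponent remains two.

**Theorem 3.** *The planner of Section 4 with $\ell_k\equiv1$ is $(\varepsilon,\delta)$-correct on every MDP and has cost at most $C\varepsilon^{-C}\log(1/\delta)$. If $m(0)=0$, its cost is at most $\varepsilon^{-2-o(1)}\log(1/\delta)$, uniformly over $\mathcal M(m)$.*

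One can alternate the calls of the two planners, each with confidence parameter $\delta/2$, and return the first answer. The resulting planner has the guarantees of both Theorems 1 and 3.

## 4. Multilevel Policy Iteration

Fix a nondecreasing sequence of positive integers $\ell_k$, and set
$$\rho=\frac{1+\gamma}2,\qquad h_k=H\rho^k,\qquad B=48H^2,\qquad \Gamma=50B^2,\qquad r=\lceil\log_4(32K)\rceil .$$
For $q\in\mathbb R^K$, let $e_a(q)=\max_{b\ne a}q(b)-q(a)$ be the lead of the best rival over action $a$.

We define random actions $A_0,A_1,\dots$ at each state by
$$A_0=1,\qquad A_{k+1}=\mathrm{Improve}_k(s,A_k).$$
Let $\pi_k(\cdot|s)$ be the law of $A_k$, and write $Q_k=Q^{\pi_k}$ and $V_k=V^{\pi_k}$. To follow $\pi_k$, we generate $A_0,\dots,A_k$ anew at each visited state. We also define an estimator $Z_k(s,a)$ of $Q_k(s,a)$. Every call of every routine uses fresh randomness.

Let $T$ denote a geometric time with $\mathbb P(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. The estimator $Z_0(s,a)$ takes action $a$ at $s$, then follows $\pi_0$, and returns $H$ times the $T$-th reward. Let $\mathrm{Med}_{j,i}(s)\in\mathbb R^K$ have as its $b$-th coordinate the median of $2ri-1$ copies of $Z_j(s,b)$.

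> **Algorithm 1: $\mathrm{Improve}_k(s,a)$.**
> 1. *Screening.* For $j=0,\dots,k$: draw $\hat q=\mathrm{Med}_{j,k-j+1}(s)$, and return $a$ if $e_a(\hat q)\le-(2B+8)h_j$.
> 2. *Confirmation.* For $i=1,\dots,\ell_k$: draw $\hat q=\mathrm{Med}_{k,i}(s)$, and return $a$ if $e_a(\hat q)\le10h_k$.
> 3. Return a maximizer of the last $\hat q$.

> **Algorithm 2: $\mathrm{Increment}_k(s,a)$.**
> 1. Take action $a$ at $s$ and then follow $\pi_{k+1}$. Let $S$ be the state after $T$ transitions.
> 2. Generate $A_0,\dots,A_{k+1}$ at $S$. If $A_{k+1}=A_k$, return $(Y,U)=(0,0)$.
> 3. Otherwise, draw two independent copies $Y,Y'$ of $Z_k(S,A_{k+1})-Z_k(S,A_k)$. Return $Y$ and $U=2+YY'/h_k^2$.

> **Algorithm 3: $Z_L(s,a)$, for $L\ge1$.**
> 1. *Pilot.* Let $\mathcal K_L=\{k\ge0:L-k>L^{1/8}\}$. For $k\in\mathcal K_L$, let $\bar U_k$ be the mean of $U$ over $L^2$ calls of $\mathrm{Increment}_k(s,a)$. Set $G=1+\big|\sum_{k\in\mathcal K_L}\sqrt{k+1}\,\bar U_k\big|$.
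> 2. *Allocation.* For $0\le k<L$, set $w_k=\min\{(L-k)^2,G/\sqrt{k+1}\}$ if $k\in\mathcal K_L$, and $w_k=(L-k)^2$ otherwise.
> 3. *Estimation.* Let $\bar Y_k$ be the mean of $Y$ over $\lceil8\Gamma H^2w_kh_k^2/h_L^2\rceil$ new calls of $\mathrm{Increment}_k(s,a)$. Let $\bar Z_0$ be the mean of $\lceil h_0^2/h_L^2\rceil$ copies of $Z_0(s,a)$. Return $\bar Z_0+\gamma H\sum_{k<L}\bar Y_k$.

Since $Z_L$ uses only $Z_0,\dots,Z_{L-1}$, every routine stops almost surely. **The planner** takes the least $L$ with $(B+4)h_L\le\varepsilon$ and returns the largest coordinate of $\mathrm{Med}_{L,\lceil\log(1/\delta)\rceil}(s_0)$.

To see why the square root appears, consider a state whose gap is about $h_n$. It is expensive at each of the first $n$ levels, after which screening makes it cheap. Confirmation prevents its action from changing because of noise, so it contributes variance only near level $n$. With weights $w_k\approx k^{-1/2}$, both its total cost $\sum_{k\le n}w_k$ and its variance $1/w_n$ are of order $\sqrt n\approx\sqrt{\log(1/\Delta)}$.

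The first lemma shows that accuracy requires no margin. Write $u_k=u_k(s,a)$ for the mean of $U$ in $\mathrm{Increment}_k(s,a)$.

**Lemma 1.** *In every MDP, for all $k\ge0$ and all $(s,a)$:*

*(i) $\mathbb EZ_k(s,a)=Q_k(s,a)$ and $\operatorname{Var}Z_k(s,a)\le h_k^2$.*

*(ii) $V^*-V_k$ and $Q^*-Q_k$ take values in $[0,Bh_k]$, and $\|g(s,A_k)\|_4\le3Bh_k$.*

*(iii) $\mathbb P(\|\mathrm{Med}_{k,i}(s)-Q_k(s,\cdot)\|_\infty>th_k)\le32^{-i}(4/t)^6$ for $t\ge4$ and $i\ge1$.*

*(iv) $0\le u_k\le\Gamma$.*

We turn to cost. Let $c_k$ be the supremum of $h_j^2\operatorname{cost}(Z_j(s,a))$ over $j\le k$ and all $(s,a)$. Let $\nu_k$ be the law of $S$ in $\mathrm{Increment}_k(s,a)$. Define
$$\psi_k(x)=\min\{1,h_k/\Delta(x)\},\qquad \mu_k=\mathbb E\min\{1,h_k/D\},$$
$$\chi_k(x)=\mathbb P\big(e_{A_k}(Q_k(x,\cdot))>2h_k\big),\qquad \bar\chi_k=\sum_{l\le k}\rho^{2(k-l)}\chi_l,\qquad \kappa_k=\psi_k+\ell_k^2\bar\chi_k,$$
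where $A_k$ is generated at $x$. Because $\nu_k$ is a mixture of transition laws, (1) gives $\nu_k(\psi_k)\le\mu_k$.

**Lemma 2.** *In every MDP, $\kappa_k\le C\ell_k^2\psi_k$, and for $L\ge1$,*
$$h_L^2\operatorname{cost}(Z_L(s,a))\le C+C\sum_{k<L}c_k\,\nu_k(\kappa_k)\Big(\mathbb Ew_k+L^2\rho^{2(L-k)}\mathbf 1\{k\in\mathcal K_L\}\Big). \tag{3}$$

The last lemma expresses that changes of action are rare when summed over levels.

**Lemma 3.** *Suppose Assumption 1 and (2) hold, and $\ell_k=\lceil\log(k+2)\rceil$. Then, for all $(s,a)$,*
$$\sum_{k\ge0}\sqrt{k+1}\,u_k\le C_m\qquad\text{and}\qquad\sum_{k\ge0}\nu_k(\bar\chi_k)\le C_m .$$

Applying the margin condition to each $\nu_k$ separately would not prove this, since each $\nu_k$ could place its small gaps at scale $h_k$. We instead dominate all but finitely many $\nu_k$ by one finite measure that still obeys the margin condition.

## 5. Concluding Remarks

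We have identified the margin functions under which discounted planning has the same rate as Monte Carlo integration. One planner attains the rate for all of them and remains correct when the margin fails.

The results have three limitations. First, $C_m$ is large, and we have not determined its optimal dependence on $K$, $\gamma$ and $m$. Second, we assume the margin at all state-action pairs reachable from $s_0$, whereas Grill et al. (2016) impose their stronger margin only at near-optimal nodes. Third, when (2) fails but $m(0)=0$, Theorems 2 and 3 leave a subpolynomial gap.

## Appendix A. Proofs of the Results in Section 4

We use the performance difference identity (Kakade and Langford 2002). For stationary policies $\pi,\pi'$,
$$Q^{\pi'}(s,a)-Q^\pi(s,a)=\sum_{t\ge1}\gamma^t\,\mathbb E\sum_b\big(\pi'(b|S_t)-\pi(b|S_t)\big)Q^\pi(S_t,b), \tag{4}$$
where $S_1,S_2,\dots$ are the states visited after taking $a$ at $s$ and then following $\pi'$.

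### A.1. Proof of Lemma 1

We first show that (i) implies (iii) at the same level. If a median errs by more than $th_k$, then so do at least $ri$ of its $2ri-1$ inputs. By Chebyshev's inequality and a union bound, the probability in (iii) is at most
$$K(2/t)^{2ri}=K4^{-ri}(4/t)^{2ri}\le32^{-i}(4/t)^6,$$
since $4^r\ge32K$ and $r\ge3$. Integrating this tail shows that the maximum-norm error $E$ of $\mathrm{Med}_{k,i}$ satisfies
$$\mathbb E\big[E^4\mathbf 1\{E>4h_k\}\big]\le3(4h_k)^4\,32^{-i}. \tag{5}$$

At level $0$, (i) and (ii) hold because $Z_0$ is unbiased and all quantities lie in $[0,H]$. Assume (i) and (ii) up to level $k$. We prove (iv) at level $k$, and (i) and (ii) at level $k+1$.

**The improvement step.** Imagine that all draws in Algorithm 1 are made in advance. Let $E^*$ be the maximum over these draws of $E\,\mathbf 1\{E>4h_j\}$, where $j$ is the level of the draw and $E$ is its error. By (5) and $\rho\ge1/2$,
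$$\mathbb E(E^*)^4\le768h_k^4\Big(\sum_{n\ge0}16^n32^{-n-1}+\sum_{i\ge1}32^{-i}\Big)\le81h_k^4 .$$
Let $X=\max_bQ_k(s,b)-Q_k(s,A_{k+1})$. The function $e_a$ is 2-Lipschitz in the maximum norm, and $|Q_k-Q_j|\le Bh_j$ for $j\le k$. There are three cases.

- If screening returns $a$ at stage $j$, then $e_a(Q_k(s,\cdot))\le2E-8h_j$, so $X\le2E^*$.
- If confirmation returns $a$, then $X\le10h_k+2E\le18h_k+2E^*$.
- If step 3 is reached, then $X\le2E\le8h_k+2E^*$.

Hence $\|X\|_4\le24h_k$. Since $g(s,A_{k+1})\le X+Bh_k$, we obtain
$$\|g(s,A_{k+1})\|_4\le(B+24)h_k\le3Bh_{k+1}.$$

We next use the standard argument for approximate policy iteration (Bertsekas and Tsitsiklis 1996). Let $\mathcal T$ be the Bellman optimality operator and $\mathcal T'$ the Bellman operator of $\pi_{k+1}$. We have shown that
$$\mathcal T'V_k\ge\mathcal TV_k-24h_k\ge V_k-24h_k.$$
Iterating $\mathcal T'$ gives $V_{k+1}\ge V_k-24Hh_k$. Therefore
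$$V_{k+1}=\mathcal T'V_{k+1}\ge\mathcal TV_k-24Hh_k\ge V^*-(\gamma B+24H)h_k=V^*-Bh_{k+1}.$$
The bound on $Q^*-Q_{k+1}$ follows, which proves (ii).

**The increment.** In Algorithm 2, let $d=Q_k(S,A_{k+1})-Q_k(S,A_k)$ and $F=\{A_{k+1}\ne A_k\}$. Given $(S,A_k,A_{k+1})$, the variable $Y$ has mean $d$ and second moment at most $d^2+2h_k^2\mathbf 1_F$. On $F$, $Y'$ is a conditionally independent copy. Together with (4), this gives
$$\gamma H\,\mathbb EY=Q_{k+1}(s,a)-Q_k(s,a),\qquad u_k=\mathbb E\big[(2+d^2/h_k^2)\mathbf 1_F\big],\qquad\mathbb EY^2\le h_k^2u_k. \tag{6}$$
Moreover,
$$|d|\le g(S,A_k)+g(S,A_{k+1})+Bh_k, \tag{7}$$
so $\|d\|_4\le7Bh_k$. It follows that
$$\|U\|_2\le2+\|2+d^2/h_k^2\|_2\le4+49B^2\le\Gamma,$$
which proves (iv).

**The estimator.** Let $L=k+1$. By (6), $Z_L$ has conditional mean $Q_L(s,a)$ given the pilot. Put
$$J=\sum_{j\in\mathcal K_L}\sqrt{j+1}\,u_j,\qquad \hat J=\sum_{j\in\mathcal K_L}\sqrt{j+1}\,\bar U_j.$$
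Then $\mathbb E\hat J=J$ and $\operatorname{Var}\hat J\le\sum_{j<L}(j+1)\Gamma^2/L^2\le\Gamma^2$. Since $G=1+|\hat J|$, we have $J/G\le1+|\hat J-J|$. Thus
$$\mathbb E[J/G]\le1+\Gamma,\qquad\mathbb EG\le1+J+\Gamma. \tag{8}$$
By the definition of the weights,
$$\mathbb E\sum_{j<L}\frac{u_j}{w_j}\le\Gamma\sum_{n\ge1}n^{-2}+\mathbb E[J/G]\le4\Gamma.$$
Using $\operatorname{Var}Z_0\le h_0^2/4$ and (6), we conclude that
$$\operatorname{Var}Z_L\le\frac{h_L^2}4+\frac{h_L^2}{8\Gamma}\,\mathbb E\sum_{j<L}\frac{u_j}{w_j}\le h_L^2 .\qquad\blacksquare$$

### A.2. Proof of Lemma 2

By Lemma 1(ii) and Markov's inequality,
$$\mathbb P(A_k\ne a^*(x))\le3B\psi_k(x). \tag{9}$$
Also, $e_{a^*(x)}(Q_j(x,\cdot))\le-\Delta(x)+Bh_j$ for every $j$. So if $\Delta(x)\ge Bh_k$, the event defining $\chi_k(x)$ requires $A_k\ne a^*(x)$. Otherwise $\psi_k(x)\ge1/B$. In both cases $\chi_k\le C\psi_k$. Since $\psi_l\le\rho^{l-k}\psi_k$ for $l\le k$, we get $\bar\chi_k\le C\psi_k$ and $\kappa_k\le C\ell_k^2\psi_k$.

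**Screening.** Consider $\mathrm{Improve}_k(x,A_k)$. For $j\le k$, a draw of $\mathrm{Med}_{j,i}$ costs at most $Cic_kh_j^{-2}$. All screening stages together therefore cost at most $Cc_kh_k^{-2}$. We claim that screening in fact costs at most $Cc_kh_k^{-2}\psi_k(x)$, and that confirmation is reached with probability at most $C\psi_k(x)$.

Both claims are immediate if $\Delta(x)<4Bh_k$. Otherwise, let $j$ be the first index with $4Bh_j\le\Delta(x)$. Then $1\le j\le k$ and $\rho^{k-j}\le8B\psi_k(x)$. Stages $0,\dots,j$ cost at most
$$Cc_kh_k^{-2}\sum_{n\ge k-j}(n+1)\rho^{2n}\le Cc_kh_k^{-2}\rho^{k-j}.$$
If $A_k=a^*(x)$ and the error at stage $j$ is at most $4h_j$, then
$$e_{A_k}(\hat q)\le-\Delta(x)+(B+8)h_j\le-(2B+8)h_j,$$
and the routine returns. By (9) and Lemma 1(iii), it passes stage $j$ with probability at most $3B\psi_k(x)+32^{-(k-j+1)}\le C\psi_k(x)$. This proves both claims.

**Confirmation.** Suppose $e_{A_k}(Q_k(x,\cdot))\le2h_k$. Passing round $i$ then requires an error above $4h_k$, which has probability at most $32^{-i}$. In this case confirmation, once reached, costs at most $Cc_kh_k^{-2}$. In the other case, which has probability $\chi_k(x)$, it costs at most $C\ell_k^2c_kh_k^{-2}$. The same reasoning gives
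$$\mathbb P(A_{k+1}\ne A_k)\le\chi_k(x)+32^{-\ell_k}. \tag{10}$$

**Summing up.** The step from $A_k$ to $A_{k+1}$ costs at most $Cc_kh_k^{-2}(\psi_k+\ell_k^2\chi_k)(x)$. Summing over levels and using $\psi_l\le\rho^{l-k}\psi_k$ again, generating $A_0,\dots,A_{k+1}$ costs at most $Cc_kh_k^{-2}\kappa_k(x)$.

Algorithm 2 does this at $S_1,\dots,S_T$, and $\mathbb E\sum_{t\le T}\kappa_k(S_t)=H\nu_k(\kappa_k)$. By (9), it reaches step 3 with probability at most $C\nu_k(\psi_k)$, and that step costs at most $4c_kh_k^{-2}$. Its own transitions cost $H$, which is at most $c_kh_k^{-2}\nu_k(\psi_k)$ because $c_k\ge c_0=H^3$ and $\psi_k\ge h_k/H$. Hence
$$\operatorname{cost}(\mathrm{Increment}_k(s,a))\le Cc_kh_k^{-2}\nu_k(\kappa_k).$$
Algorithm 3 makes at most $Cw_kh_k^2/h_L^2+2L^2\mathbf 1\{k\in\mathcal K_L\}$ such calls, and the calls in its step 3 use randomness independent of $w_k$. Computing $\bar Z_0$ costs at most $Ch_L^{-2}$. This proves (3). $\blacksquare$

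### A.3. Proof of Lemma 3

Let $W(y)=\sqrt{1+\log(H/y)}$ for $y\in(0,H]$, with $W(0)=\infty$. By (2), $\mathbb EW(D)<\infty$. The first $k$ with $h_k\le y$ is at most $CW(y)^2$, and $h_k/y$ decays geometrically from there on. Consequently, each of
$$\sum_{k:h_k\le y}\sqrt{k+1}\,\frac{h_k}y,\qquad\sum_{k\ge0}\frac{\min\{1,h_k/y\}}{\sqrt{k+1}},\qquad\sup_k\sqrt{k+1}\min\{1,h_k/y\} \tag{11}$$
is at most $CW(y)$. In particular,
$$\sum_k\frac{\mu_k}{\sqrt{k+1}}<\infty\qquad\text{and}\qquad\mu_k\le\frac{C_m}{\sqrt{k+1}}. \tag{12}$$
Choose $k_0$, depending only on $K,\gamma,m$, such that
$$H(3B)^{3/2}\sqrt{\mu_{k_0}}\le1\qquad\text{and}\qquad\gamma(1+3BK\mu_{k_0})\le\rho.$$

**The policy error falls below the switching threshold.** Apply (4) with $\pi$ optimal and $\pi'=\pi_k$. This writes $Q^*(s,a)-Q_k(s,a)$ as $\sum_{t\ge1}\gamma^t\,\mathbb Eg(S_t,A_k)$, with $A_k$ generated at $S_t$. By the Cauchy–Schwarz inequality, Lemma 1(ii), (9) and (1), each expectation is at most $3Bh_k\sqrt{3B\mu_k}$. Thus $0\le Q^*-Q_k\le h_k$ for $k\ge k_0$, and so
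$$\chi_k(x)\le\mathbb P(g(x,A_k)>h_k),\qquad k\ge k_0. \tag{13}$$

**Each state contributes at few levels.** Define
$$\omega_k(x)=\sum_{b:\,g(x,b)>h_k}\frac{h_k}{g(x,b)}.$$
Every positive $g(x,b)$ is at least $\Delta(x)$. A geometric sum and (11) therefore give
$$\sum_k\omega_k(x)\le C,\qquad\sum_k\sqrt{k+1}\,\omega_k(x)\le CW(\Delta(x)). \tag{14}$$
Lemma 1(ii) gives $\pi_k(b|x)\le(3Bh_k/g(x,b))^4$. Hence
$$\mathbb E\big[(g(x,A_k)/h_k)^2\,\mathbf 1\{g(x,A_k)>h_k\}\big]\le C\omega_k(x). \tag{15}$$
By (13) and (15), $\chi_k\le C\omega_k$ for $k\ge k_0$. It follows that
$$\sum_k\bar\chi_k(x)\le C\sum_k\chi_k(x)\le C(k_0+1)\quad\text{for every }x. \tag{16}$$
By (7),
$$(2+d^2/h_k^2)\mathbf 1_F\le C\mathbf 1_F+C\sum_{l\in\{k,k+1\}}(g(S,A_l)/h_l)^2\,\mathbf 1\{g(S,A_l)>h_l\}.$$
Take expectations and use (6), (10), (15) and $32^{-\ell_k}\le(k+2)^{-3}$. This yields
$$u_k\le C(k+2)^{-3}+C\nu_k(\omega_k+\omega_{k+1}),\qquad k\ge k_0. \tag{17}$$

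**A common dominating measure.** Set $\bar\pi(b|x)=1$ for $b=a^*(x)$, and $\bar\pi(b|x)=3B\psi_{k_0}(x)$ otherwise. By (9), $\pi_{k+1}\le\bar\pi$ for all $k\ge k_0$. Define the measures
$$\xi_1=P(\cdot|s,a),\qquad\xi_{t+1}=\int\xi_t(dx)\sum_b\bar\pi(b|x)P(\cdot|x,b),\qquad\nu=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\xi_t .$$
By induction, $\xi_t$ dominates the law of $S_t$ under each such $\pi_{k+1}$. Hence $\nu_k\le\nu$ for $k\ge k_0$.

Each $\xi_t$ is a nonnegative mixture of transition laws. So (1) gives $\xi_t(f\circ\Delta)\le\xi_t(1)\,\mathbb Ef(D)$ for nonincreasing $f\ge0$. In particular,
$$\gamma\,\xi_{t+1}(1)\le\gamma(1+3BK\mu_{k_0})\,\xi_t(1)\le\rho\,\xi_t(1).$$
Therefore $\nu(1)\le(1-\gamma)/(1-\rho)=2$ and $\nu(W\circ\Delta)\le2\,\mathbb EW(D)$.

For $k\ge k_0$, replace $\nu_k$ by $\nu$ and sum under the integral. Then (14) and (17) bound the first series of the lemma, and (16) bounds the second. The terms with $k<k_0$ contribute at most $C_m$, since $u_k\le\Gamma$ and $\bar\chi_k\le C$. $\blacksquare$

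## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Theorem 1

By Lemma 1(ii) and (iii), the planner's vector is within $(B+4)h_L\le\varepsilon$ of $Q^*(s_0,\cdot)$ with probability at least $1-\delta$. This holds on every MDP and for every sequence $\ell_k$. Since $h_L\ge\rho\varepsilon/(B+4)$, the cost is at most
$$Cc_L\,\varepsilon^{-2}\log(1/\delta). \tag{18}$$

It remains to show that $\sup_Lc_L\le C_m$. By (3), $w_k\le L^2$ and $\kappa_k\le C\ell_k^2$, each $c_L$ is bounded by a number that depends only on $K,\gamma,L$. By Lemma 3 and (8), $\mathbb EG\le C_m$. We split the coefficients of the $c_k$ in (3) into three groups.

First, the pilot terms have total at most $C\ell_L^2L^2\rho^{2L^{1/8}}$, which tends to zero.

Second, there are at most $L^{1/8}$ levels outside $\mathcal K_L$. Each has $w_k\le L^{1/4}$ and, by (12), $\nu_k(\kappa_k)\le C_m\ell_L^2L^{-1/2}$. Their total is at most $C_m\ell_L^2L^{-1/8}$, which also tends to zero.

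Third, for any $k_1$, Lemma 3 gives
$$\sum_{k\in\mathcal K_L,\,k\ge k_1}\nu_k(\kappa_k)\,\mathbb Ew_k\le C_m\sum_{k\ge k_1}\frac{\mu_k}{\sqrt{k+1}}+C_m\sup_{k\ge k_1}\frac{\ell_k^2}{\sqrt{k+1}} .$$
By (12), this tends to zero as $k_1\to\infty$, uniformly in $L$, in $(s,a)$, and over $\mathcal M(m)$.

Choose $k_1$ and then $L_1$, depending only on $K,\gamma,m$, so that the three groups sum to at most $1/2$ for $L>L_1$, including the constant in (3). The remaining terms have $k\in\mathcal K_L$ and $k<k_1$, and contribute at most $C_m$. Thus
$$c_L\le\max\{c_{L-1},\ C_m+c_{L-1}/2\},\qquad L>L_1.$$
Hence $\sup_Lc_L\le\max\{c_{L_1},2C_m\}$. $\blacksquare$

### B.2. Proof of Theorem 2

All our models have an absorbing state $\dagger$, where action 1 pays 1 and the other actions pay 0. Its gap is 1.

First let every action at $s_0$ lead to $\dagger$ and pay a Bernoulli reward, with a common mean of either $1/2+2\varepsilon$ or $1/2-2\varepsilon$. Both models belong to $\mathcal M(m)$. Distinguishing two laws with both error probabilities at most $\delta$ takes at least $\log(1/(2.4\delta))$ divided by their Kullback–Leibler divergence samples in expectation (Kaufmann et al. 2016, Lemma 1). Hence
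$$N_m(\varepsilon,\delta)\ge c\,\varepsilon^{-2}\log(1/\delta). \tag{19}$$
The rest of the proof concerns $\Phi_m$.

**Step 1: the information in one coin.** A *coin of size* $\alpha\in[0,1/2]$ has success probability $(1+\alpha)/2$ or $(1-\alpha)/2$, with the sign chosen once, uniformly at random. Write $\mathbb E_\alpha$ for the corresponding expectation, and $X_t$ for the number of successes minus failures in $t$ flips. The likelihood ratio against a fair coin is the martingale
$$\Lambda_t^\alpha=(1-\alpha^2)^{t/2}\cosh(X_t\operatorname{artanh}\alpha).$$
We claim that there is an absolute constant $C_0$ such that
$$\mathbb E_0\big(\sqrt{\Lambda^\alpha_\tau}-1\big)^2\le C_0\,\mathbb E_0\min\{1,\alpha^2\tau\}^2 \tag{20}$$
for every bounded stopping time $\tau$, which may also use randomness independent of the coin.

Let $\zeta$ be the first $t$ with $\alpha|X_t|\ge1$ or $\alpha^2t\ge1$. Put $\sigma=\min\{\tau,\zeta\}$ and $R=\alpha^2(X_\sigma^2+\sigma)$. Since $\alpha|X_\sigma|\le3/2$ and $\alpha^2\sigma\le5/4$, we have $|\Lambda_\sigma^\alpha-1|\le CR$ and $\Lambda_\sigma^\alpha\le C$, with absolute constants.

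On $\{\tau\le\zeta\}$, the integrand on the left of (20) is at most $CR^2$. On $\{\tau>\zeta\}$, we have $R\ge1$, and the conditional mean of the integrand at time $\zeta$ is at most $\Lambda_\zeta^\alpha+1\le CR^2$. Burkholder's (1973) inequality gives $\mathbb E_0X_\sigma^4\le C\,\mathbb E_0\sigma^2$. Hence $\mathbb E_0R^2\le C\,\mathbb E_0(\alpha^2\sigma)^2$, and (20) follows.

Fix an integer $\lambda\ge2$ with $\lambda^4\ge4C_0$. Put
$$\alpha_k=\lambda^{-k},\qquad\phi_k=\min\{1,\alpha_k^2\tau\}^2,\qquad k\ge1.$$
For $j>k$, apply (20) to $\tau'=\min\{\tau,\alpha_k^{-2}\}$. This gives
$$\mathbb E_0\big(\sqrt{\Lambda^{\alpha_j}_{\tau'}}-1\big)^2\le C_0(\alpha_j/\alpha_k)^4\,\mathbb E_0\phi_k\le\tfrac14\mathbb E_0\phi_k.$$
Since $\phi_k=(\alpha_k^2\tau')^2\le1$, the triangle inequality in $L^2$ yields
$$\sqrt{\mathbb E_{\alpha_j}\phi_k}=\sqrt{\mathbb E_0[\phi_k\Lambda^{\alpha_j}_{\tau'}]}\ge\tfrac12\sqrt{\mathbb E_0\phi_k}.$$
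Also, $\sum_k\alpha_k^{-2}\phi_k=\sum_k\min\{\alpha_k^{-2},\alpha_k^2\tau^2\}\le3\tau$, by summing two geometric series. Therefore
$$\sum_{k=1}^n\alpha_k^{-2}\,\mathbb E_0\phi_k\le12\,\mathbb E_{\alpha_{n+1}}\tau\qquad\text{for every }n\ge1. \tag{21}$$

**Step 2: two priors.** Let $\bar n=\lfloor\frac12\log_\lambda(1/\varepsilon)\rfloor$. Let $I$ be the largest $n\in\{1,\dots,\bar n\}$ with $\alpha_{n+1}\ge2D$, and let $I=0$ if there is none. Then $\log(1/\max\{D,\varepsilon\})\le C(1+I)$, so $\Phi_m(\varepsilon)\le C(1+\mathbb E\sqrt I)$, with absolute constants. If $\mathbb E\sqrt I\le1$, then (19) already proves the theorem. Otherwise, put
$$\bar\eta=\frac{256\,\varepsilon}{\gamma\,\mathbb E\sqrt I},\qquad b_n=\tfrac12\mathbb P(I=n),\qquad f_{n,k}=\frac{\sqrt n}{\alpha_k}\qquad(1\le k\le n\le\bar n).$$
For $\varepsilon\le\varepsilon_0(\gamma)$, we have $\bar\eta f_{n,k}\le256\sqrt{\varepsilon\bar n}/\gamma\le1/2$.

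For $\eta\in\{0,\bar\eta\}$, define a prior on the size of a coin as follows.

- For each $n\ge1$, with probability $b_n/2$, the size is $\alpha_{n+1}$.
- For each $1\le k\le n$, with probability $p_{n,k}=b_n/(2n)$, the size is $\alpha_k$ or $\alpha_k/2$. These have conditional probabilities $(1+\eta f_{n,k})/2$ and $(1-\eta f_{n,k})/2$.
- With the remaining probability, the size is $1/2$.

Draw $M$ coins independently from this prior, and build an MDP on $\{s_0,1,\dots,M,\dagger\}$. Every action at $s_0$ pays 0 and leads to a uniform state in $\{1,\dots,M\}$. At state $x$, action 1 pays a flip of coin $x$, action 2 pays $1/2$, and the other actions pay 0. All of them lead to $\dagger$.

The gap at $x$ is half the size of its coin. A coin with index $n$ gives a gap of at least $\alpha_{n+1}/2$, and $D\le\alpha_{n+1}/2$ on $\{I=n\}$. So, for $t\le1/8$, the prior probability of a gap at most $t$ is at most $m(t)/2$. There are finitely many sizes. By the law of large numbers, the MDP belongs to $\mathcal M(m)$ with probability tending to one as $M\to\infty$.

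Likewise, $V^*(s_0)$ converges in probability to $v_\eta=\gamma(1/2+\gamma H+\mathbb E[\text{size}]/4)$, and
$$v_{\bar\eta}-v_0=\frac\gamma4\sum_{n,k}p_{n,k}\,\frac{\bar\eta f_{n,k}}2\cdot\frac{\alpha_k}2=\frac{\gamma\bar\eta\,\mathbb E\sqrt I}{64}=4\varepsilon .$$

Take a planner that is correct on $\mathcal M(m)$ with cost at most $N$, and halt it if it would exceed $100N$ calls. Let $\mathbf P_\eta$ be the law of its transcript under prior $\eta$. For large $M$, under either prior, it returns a number within $3\varepsilon/2$ of $v_\eta$ with probability at least $0.7$. The two laws are thus at total variation distance at least $0.4$. Pinsker's inequality gives
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_{\bar\eta})\ge0.32. \tag{22}$$

**Step 3: the information in the transcript.** Fix a coin $x$, and let $\tau$ be the number of times it is flipped. The other coins, the transitions and the planner's randomness are independent of this coin. So $\tau$ is a stopping time of the kind allowed in Step 1. Here $\mathbb E_\alpha$ means that coin $x$ has size $\alpha$ while the others follow prior $0$, and $\mathbf E$ denotes expectation under $\mathbf P_0$.

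Write $\Lambda_k=\Lambda_\tau^{\alpha_k}$ and $\Lambda'_k=\Lambda_\tau^{\alpha_k/2}$. Let $\bar\Lambda$ be the average of $\Lambda_\tau^\alpha$ over prior $0$. The likelihood ratio of the transcript factorizes as $\prod_x(1+\bar\eta\,\Xi_x)$, where
$$\Xi_x=\frac1{2\bar\Lambda}\sum_{n,k}p_{n,k}f_{n,k}(\Lambda_k-\Lambda'_k),\qquad\bar\Lambda\ge\frac12\sum_{n,k}p_{n,k}(\Lambda_k+\Lambda'_k).$$
Thus $|\bar\eta\,\Xi_x|\le1/2$. By optional stopping, $\mathbf E\,\Xi_x=\mathbb E_0[\bar\Lambda\,\Xi_x]=0$. The Cauchy–Schwarz inequality gives
$$\mathbf E\,\Xi_x^2=\mathbb E_0[\bar\Lambda\,\Xi_x^2]\le\sum_{n,k}p_{n,k}f_{n,k}^2\,\mathbb E_0\frac{(\Lambda_k-\Lambda'_k)^2}{2(\Lambda_k+\Lambda'_k)}\le\sum_{n,k}p_{n,k}f_{n,k}^2\,\mathbb E_0\big(\sqrt{\Lambda_k}-\sqrt{\Lambda'_k}\big)^2 .$$
By (20), the last expectation is at most $4C_0\mathbb E_0\phi_k$. Since $p_{n,k}f_{n,k}^2=b_n\alpha_k^{-2}/2$, (21) yields
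$$\mathbf E\,\Xi_x^2\le48C_0\sum_n\frac{b_n}2\,\mathbb E_{\alpha_{n+1}}\tau\le48C_0\,\mathbf E\tau .$$
The final inequality uses the first component of the prior.

Now use $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, and sum over the coins. This gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_{\bar\eta})\le4800\,C_0\bar\eta^2N$. With (22),
$$N\ge c\,\varepsilon^{-2}(\mathbb E\sqrt I)^2\ge c\,\varepsilon^{-2}\Phi_m(\varepsilon)^2.\qquad\blacksquare$$

### B.3. Proof of Theorem 3

Correctness and (18) were proved in Section B.1. With $\ell_k\equiv1$, Lemma 2 gives $\nu_k(\kappa_k)\le C\mu_k$. For $k\in\mathcal K_L$ we have $L<(L-k)^8$, so $L^2\rho^{2(L-k)}\le C$. Hence, for a constant $C_1$ depending only on $K$ and $\gamma$, (3) becomes
$$h_L^2\operatorname{cost}(Z_L(s,a))\le C_1+C_1\sum_{k<L}(L-k)^2\mu_kc_k .$$
Suppose that $z>1$ and $k_1\ge0$ satisfy
$$C_1\mu_{k_1}\sum_{n\ge1}n^2z^{-n}\le\tfrac12. \tag{23}$$
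The constant term and the terms with $k<k_1$ total $O(L^2)$, uniformly over MDPs. They are therefore at most $\frac12C_2z^L$ for some $C_2\ge c_0$ that depends only on $K,\gamma,z,k_1$. Since $\mu_k$ is nonincreasing, induction gives $c_L\le C_2z^L$. At the planner's level $L$, this is $O(\varepsilon^{-\log z/\log(1/\rho)})$.

For an arbitrary MDP, take $D=0$, so that $\mu_k=1$. Then (23) holds with $k_1=0$ and a large $z$ depending only on $K$ and $\gamma$. If $m(0)=0$, then $\mu_k\to0$ by dominated convergence, so (23) can be met for every $z>1$. Both claims now follow from (18). $\blacksquare$

## References

Beck C, Jentzen A, Kleinberg K, Kruse T (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Belomestny D, Ladkau M, Schoenmakers J (2015) Multilevel simulation based policy iteration for optimal stopping: Convergence and complexity. *SIAM/ASA J. Uncertainty Quantification* 3.

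Bertsekas DP, Tsitsiklis JN (1996) *Neuro-Dynamic Programming*. Athena Scientific.

Broadie M, Du Y, Moallemi CC (2011) Efficient risk estimation via nested sequential simulation. *Management Science* 57.

Burkholder DL (1973) Distribution function inequalities for martingales. *Annals of Probability* 1.

Dam T (2026) Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.

Dickmann F, Schweizer N (2016) Faster comparison of stopping times by nested conditional Monte Carlo. *J. Computational Finance* 20.

Farahmand A (2011) Action-gap phenomenon in reinforcement learning. *NeurIPS*.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56.

Giles MB, Goda T (2019) Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing* 29.

Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7.

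Grill JB, Domingues OD, Ménard P, Munos R, Valko M (2019) Planning in entropy-regularized Markov decision processes and games. *NeurIPS*. arXiv:2604.19695.

Grill JB, Valko M, Munos R (2016) Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*. arXiv:2604.14974.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Lee JCH, Valiant P (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Meunier M, Reisinger C, Zhang Y (2025) Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

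Puterman ML, Brumelle SL (1979) On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research* 4.

*The cost of solving a discounted Bellman equation at one state* (2026). arXiv:2612.24076.

*When does noise make optimal planning easier?* (2026). arXiv:2612.32437.

Zhou Z, Wang G, Blanchet J, Glynn PW (2023) Unbiased optimal stopping via the MUSE. *Stochastic Processes and their Applications* 166.

Zhu Y, Dong J, Lam H (2019) Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471.
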